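\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ex}{\operatorname{ex}}

\title{Searching for Wide Minimal Neural Networks\\ with a Nearly Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ho and Dinh proved that Adaptive group Lasso eventually recovers the hidden nodes of a fixed one-hidden-layer network.
Their theorem does not say how much data is needed.
We let the true width $H^*$ and the input dimension $d$ grow with the sample size, and we place no upper bound on the starting width.
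The true nodes are bounded and separated, and the inputs have a Gaussian component.
For any $\varepsilon>0$, we prove that their estimator, suitably tuned, is model selection consistent with $d(H^*)^{3/2+\varepsilon}$ observations, up to logarithmic factors.
If the reweighting step is repeated a bounded number of times, then $d(H^*)^{1+\varepsilon}$ observations suffice for all but a vanishing fraction of the sign patterns of the output weights.
Every consistent method needs order $dH^*/\log(2H^*)$ observations, so this sample size is nearly optimal.
\end{abstract}

\section{Introduction}

A common way to choose the size of a neural network is to train one that is too large and let a penalty delete hidden nodes.
Ho and Dinh \cite{ho2021} gave a theoretical justification of this \emph{destructive technique} for networks with one hidden layer and hyperbolic tangent activation.
They showed that Adaptive group Lasso is model selection consistent: with probability tending to one, it returns a minimal network with the correct number $H^*$ of nodes, and its parameters converge to the true ones.

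In their theorem, the true network, the input dimension $d$ and the starting width $H$ are fixed while the sample size $n$ grows.
The proof uses the {\L}ojasiewicz inequality, whose constant and exponent depend on all three in an unspecified way.
It therefore gives no bound, even an exponential one, on the amount of data that a wide network requires.
The true network has about $dH^*$ parameters, and one may ask whether a comparable number of observations is enough.

In this paper, we answer this question for networks that satisfy Sussmann's minimality conditions \cite{sussmann} with a fixed margin, and for sub-Gaussian inputs with a Gaussian component.
The input weights may be strongly correlated or even parallel, and $H^*$ may be much larger than $d$.
Let $N=n/(d\log^4 n)\to\infty$, suppose that $H^*\le N^h$, and let $H\ge H^*$ be arbitrary.
\begin{itemize}
\item The estimator of \cite{ho2021}, with adaptive exponent $\gamma$, is model selection consistent if $h<(8\gamma+4)/(12\gamma+9)$. This threshold tends to $2/3$ as $\gamma$ grows (Theorem \ref{thm:two}).
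\item For every $h<1$, model selection consistency holds after $O((1-h)^{-2})$ reweighting steps, provided that the output weights have random signs (Theorem \ref{thm:multi}).
\item No estimator is uniformly consistent with $o(dH^*/\log(2H^*))$ observations (Theorem \ref{thm:lower}).
\end{itemize}
The regularizing parameters are explicit powers of $N$ and do not involve $H^*$.
The main tool is a quantitative version of Sussmann's uniqueness theorem (Lemma \ref{lem:stable}).
It replaces the {\L}ojasiewicz inequality and loses only a factor $N^{o(1)}$, whatever the starting width.

\paragraph{Related work:}
Rynkiewicz \cite{rynkiewicz} proved the consistency of information criteria for a fixed network.
Tan, Liu and Lin \cite{tan} obtained selection consistency for deep networks of growing size, under a hypothesis that bounds from below the penalty on the redundant parameters of the estimator itself.
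For ReLU networks with a total variation penalty, exact recovery is known under non-degeneracy conditions \cite{akiyama,delgrande}.
For other algorithms, parameter recovery is known from $d\cdot\mathrm{poly}(H^*,\log d)$ samples when the input weights are well conditioned \cite{zhong}, and from $O(d(H^*)^2\log^2H^*)$ chosen queries for incoherent networks with $H^*\log^2H^*=O(d^2)$ \cite{fornasier}.
These two works also address computation, which we do not.
We know of no earlier guarantee for the destructive technique at a sample size nearly linear in $dH^*$.

Several of our tools are borrowed.
Adaptive weights are due to \cite{zou,wang}, and their iteration to \cite{buhlmann,candes}.
Zhou, Ge and Jin \cite{zhou2021} and Zhou and Ge \cite{zhou2024} used high-degree Hermite components to isolate a true node.
Identifying nodes by the poles of $\tanh$ is classical; see Fefferman \cite{fefferman}.
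We also use Le Cam's one-step estimator, Maurey's sampling argument \cite{pisier}, and a bound of Srebro, Sridharan and Tewari \cite{srebro}.

\section{Mathematical framework}

A \emph{node} is a vector $w=(v,a)$, where $a=(u,b)$, $u\in\mbb R^d$ and $v,b\in\mbb R$.
With $\tilde x=(x,1)$, it computes $\phi_w(x)=v\tanh(a\cdot\tilde x)$.
A \emph{network} $\alpha$ consists of finitely many nodes $w_i$ and an output bias $c$, and it computes $f_\alpha=c+\sum_i\phi_{w_i}$.
It is \emph{minimal} if no network with fewer nodes computes the same function.

\begin{Lemma}[Sussmann \cite{sussmann}]
A network is minimal if and only if $u_i\ne0$ and $v_i\neq0$ for all $i$, and $a_i\ne\pm a_j$ for $i\ne j$.
A minimal network is determined by its function up to permutations of the nodes and sign flips $w\mapsto-w$.
\label{lem:sussmann}
\end{Lemma}

Fix constants $\theta,\tau\in(0,1]$, $W\ge1$ and $\sigma>0$.
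All nodes in this paper have Euclidean norm at most $W$.
We call a network \emph{$\theta$-minimal} if $\|u_i\|\geq\theta$, $|v_i|\ge\theta$, and $\|a_i\pm a_j\|\ge\theta$ for $i\ne j$ and both signs.
The data are $n$ independent observations
\[
Y_k=f_{\alpha^*}(X_k)+\epsilon_k,\qquad \epsilon_k\sim\mc N(0,\sigma^2),
\]
where the $X_k$ are copies of a vector $X$ and are independent of the noise.
The network $\alpha^*$ has $m=H^*\ge1$ nodes $w_j^*$.
This network, the dimension $d$, the law of $X$ and the starting width $H$ may all change with $n$.

\begin{Assumption}
\label{as:main}
\begin{enumerate}
\item[(i)] The network $\alpha^*$ is $2\theta$-minimal, and $\|w^*_j\|\le W-\theta$ for all $j$.
\item[(ii)] $X=X^0+\tau Z$, where $Z\sim\mc N(0,I_d)$ is independent of $X^0$, and $\mbb E\exp((y\cdot X)^2/W^2)\le2$ for all unit vectors $y$.
\item[(iii)] $N=n/(d\log^4n)\to\infty$, $H\ge m$, and $m\le N^h$ for a constant $h\in(0,1)$.
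\end{enumerate}
\end{Assumption}

We say that $\alpha^*$ has \emph{random signs} if the signs of the $v_j^*$ are independent fair signs, independent of the inputs and the noise, while the $|v_j^*|$ and all other parameters are deterministic.
Probabilities then include the draw of the signs.

Let $\mc H$ be the set of networks with $H$ nodes and any output bias.
Let $\overline{\mc H}^*\subset\mc H$ consist of the networks obtained from $\alpha^*$ by adding zero nodes, permuting and flipping signs.

\begin{Definition}
An estimator $\hat\alpha$ is model selection consistent if the Euclidean distance $\dist(\hat\alpha,\overline{\mc H}^*)$ tends to zero in probability and, with probability tending to one, the non-zero nodes of $\hat\alpha$ form a minimal network with $H^*$ nodes.
\end{Definition}

Write $R_n(\alpha)=\frac1n\sum_k[Y_k-f_\alpha(X_k)]^2$.
For $\gamma>0$, the Adaptive group Lasso with $T$ reweighting steps is defined as follows.
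\begin{itemize}
\item Step $0$: compute the group Lasso estimator
\[
\hat\alpha^{0}\in\argmin_{\alpha\in\mc H}\ R_n(\alpha)+\lambda_0\sum_{i=1}^H\|w_i\|.
\]
\item Step $t=1,\dots,T$: with $\hat w_i^{t-1}$ denoting the nodes of $\hat\alpha^{t-1}$, compute
\[
\hat\alpha^{t}\in\argmin_{\alpha\in\mc H}\ R_n(\alpha)+\lambda_t\sum_{i=1}^H\frac{\|w_i\|}{\|\hat w_i^{t-1}\|^\gamma}.
\]
\end{itemize}
Here $0/0=0$ and $x/0=\infty$ for $x>0$.
The case $T=1$ is the estimator of \cite{ho2021}, except that we bound the norm of each node in place of each coordinate, as is natural when $d$ grows.
Our results hold for every choice of minimizers.

Generic constants $C,C',\dots$ depend only on $\theta,\tau,W,\sigma,\gamma$ and on fixed exponents such as $h$.
We write $A\lesssim A'$ if $A\le e^{C\sqrt{\log N}}A'$ for large $N$.
The factor is $N^{o(1)}$, so $A\lesssim N^{-\varepsilon}A+A'$ implies $A\lesssim A'$ for non-negative $A,A'$ and fixed $\varepsilon>0$.
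In this situation we say that the first term is \emph{absorbed}.

Let $s_1(\alpha)\ge s_2(\alpha)\ge\cdots$ be the norms of the nodes of $\alpha$, padded with zeros.
For a network $\beta$ with $q$ nodes, define
\[
S_l(\alpha)=\sum_{i>l}s_i(\alpha),\qquad L(\alpha)=S_0(\alpha),\qquad
\ex(\alpha,\beta)=\min_{0\le l\le q}\{S_l(\alpha)-S_l(\beta)\}.
\]
Note that $\ex(\alpha,\beta)\le1$ implies $L(\alpha)\le qW+1$.

For an integer $p\geq1$, let $\Pi_p$ be the orthogonal projection, in $L^2$ of the standard Gaussian measure, onto the complement of the polynomials of degree at most $p$.
Applying it in the variable $Z$ with $X^0$ fixed, set
\[
[g,g']_p=\mbb E\big[\Pi_pg(X^0+\tau Z)\,\Pi_pg'(X^0+\tau Z)\big],\qquad [g]_p=[g,g]_p^{1/2}.
\]
This seminorm vanishes on constants, and $[g]_p^2\le\mbb Eg(X)^2$.
The \emph{angle} between two nodes is the angle in $[0,\pi/2]$ between the lines spanned by their input weights $u$.
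Nodes with $u=0$ compute constants and are ignored whenever we speak of angles.

The next four lemmas do not involve the sample.

\begin{Lemma}
\label{lem:hermite}
\begin{enumerate}
\item[(i)] If the angle between $w$ and $w'$ is at least $\omega$, then $|[\phi_w,\phi_{w'}]_p|\le|vv'|\cos^p\omega$.
\item[(ii)] If $p\ge9$ and $\|u\|\le1/6$, then $[\phi_w]_p\le|v|(6\|u\|)^{\sqrt p}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Given $X^0$, we have $\phi_w(X)=vF(y\cdot Z)$, where $y=u/\|u\|$ and $F(z)=\tanh(\tau\|u\|z+b')$.
Expand $F=\sum_lc_l\mathsf h_l$ in orthonormal Hermite polynomials, so that $\sum_l c_l^2\le1$.
Part (i) follows from the identity $\mbb E[\mathsf h_l(y\cdot Z)\mathsf h_{l'}(y'\cdot Z)]=1_{\{l=l'\}}(y\cdot y')^l$ and the Cauchy--Schwarz inequality.

For (ii), take $j=\lceil\sqrt p\rceil\le\min\{2\sqrt p,p/2\}$.
Since $|\tanh z|\le1$ for $|\mathrm{Im}\,z|\le\pi/4$, Cauchy's estimate gives $|F^{(j)}|\le(2j\|u\|)^j$ on $\mbb R$.
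Hence
\[
(p/2)^j\sum_{l>p}c_l^2\le\sum_{l\ge j}\frac{l!}{(l-j)!}c_l^2=\mbb E\,F^{(j)}(y\cdot Z)^2\le(2j\|u\|)^{2j},
\]
and $\sum_{l>p}c_l^2\le(6\|u\|)^{2j}$.
\end{proof}

\begin{Lemma}
\label{lem:entire}
Let $\mc S\subset\mbb C\setminus\mbb R$ have finitely many points in each disc.
Let $g_1,g_2,\dots$ be meromorphic functions that converge to $g$ uniformly on compact subsets of $\mbb C\setminus\mc S$.
Suppose that, in $L^2(\mc N(0,1))$, the $g_t$ are bounded and $g_t$ is within $2e^{-t\sqrt{p_t}}$ of a polynomial of degree at most $p_t$, where $p_t\ge1$.
Then $g$ extends to an entire function.
\end{Lemma}

\begin{proof}
For a standard normal variable $\zeta$, we have $\sqrt{l!}\,\mathsf h_l(z)=\mbb E(z+\mathrm i\zeta)^l$ and $\mbb E|\zeta|^j\le\sqrt{j!}$.
The binomial formula then gives $|\mathsf h_l(z)|\le e^{|z|\sqrt l}$.
So the best approximating polynomial $\pi_t$ satisfies $|\pi_t(z)|\le C\sqrt{p_t+1}\,e^{|z|\sqrt{p_t}}$.

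Put $F_t=g_t-\pi_t$.
On each compact subset of $\mbb C\setminus\mc S$, both $F_t$ and $F_t'$ are eventually bounded by $e^{C\sqrt{p_t}}$, where $C$ may now depend on the set and on the sequence.
On $[0,1]$, the inequality $\|F_t\|_\infty^2\le\|F_t\|_2^2+2\|F_t\|_2\|F_t'\|_2$ gives $|F_t|\le e^{(C-t/2)\sqrt{p_t}}$.
The set $\mbb C\setminus\mc S$ is connected.
The two-constants theorem therefore gives $|F_t|\le e^{(C-\vartheta t)\sqrt{p_t}}$ on each of its compact subsets, for some $\vartheta>0$ depending on the subset.
Thus $\pi_t\to g$ locally uniformly off $\mc S$.
By the maximum principle on circles avoiding $\mc S$, the $\pi_t$ converge uniformly on every disc.
\end{proof}

\begin{Lemma}
\label{lem:local}
Fix $M\ge1$, and let $\beta$ be a $\theta$-minimal network with nodes $w_1^\circ,\dots,w_q^\circ$, where $1\le q\le M$.
\begin{enumerate}
\item[(i)] There exists $C_1\geq1$ such that, if $\alpha$ has $q$ nodes and $\sum_j\|w_j-w_j^\circ\|\le1/C_1$, then
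\[
\sum_j\|w_j-w_j^\circ\|\le e^{C_1\sqrt p}\,[f_\alpha-f_\beta]_p.
\]
\item[(ii)] For every $\rho>0$ there exists $C_2\geq1$ such that, if $\ex(\alpha,\beta)\le1/C_2$ and $[f_\alpha-f_\beta]_p\le e^{-C_2\sqrt p}$, then $q$ of the nodes of $\alpha$ satisfy $\sum_j\|w_j-w_j^\circ\|\le\rho$ after relabeling and sign flips.
\end{enumerate}
The constants do not depend on $p$, $d$, the networks, or the law of $X$ in Assumption \ref{as:main}(ii).
\end{Lemma}

\begin{proof}
We take all output biases to be zero and begin with three observations.

First, suppose that $[g]_p\le e^{-t\sqrt p}$, and let $y$ be a unit vector.
Write $X=\xi+\tau(y\cdot Z)y$, so that $\xi$ is independent of $y\cdot Z$.
Restricting a polynomial to a line does not increase its degree.
By Markov's inequality, with probability at least $3/4$ the function $z\mapsto g(\xi+\tau zy)$ is within $2e^{-t\sqrt p}$ of a polynomial of degree at most $p$.
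Moreover $\mbb E|u\cdot\xi|\le C\|u\|$ for every $u$.
Given vectors with $\sum_i\|u_i\|$ bounded, we can thus choose such a $\xi$ with $\sum_i|u_i\cdot\xi|$ bounded.
We always take these vectors to be the input weights of both networks and a fixed number $d_0$ of coordinate vectors.

Second, on this line $a=(u,b)$ gives the real affine function $\ell_a(z)=u\cdot(\xi+\tau zy)+b$.
Call $y$ \emph{generic} for a finite set of vectors $a$ if $u\cdot y\ne0$ whenever $u\ne0$.
Then $\ell_a\not\equiv0$ for each non-zero $a$ in the set, whatever $\xi$ is.

Third, let $\ell$ be a non-constant real affine function, and call the solution $z_0$ of $\ell(z_0)=\mathrm i\pi/2$ its \emph{first pole}.
If $\ell'\ne\pm\ell$ is real affine and no steeper than $\ell$, then $\tanh\ell'$ is regular at $z_0$.
Indeed, a pole would force $\ell'(z_0)=\pm\ell(z_0)$, and a non-zero real affine function has no non-real zero.

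(i) If the claim fails, there is a counterexample for each $C_1=t\in\mbb N$, with its own $p$, $d$ and input law.
After rotations and passage to a subsequence, all input weights lie in a fixed $\mbb R^{d_0}$ with $d_0\le2M$, the number $q$ is constant, and $\beta$ converges to a $\theta$-minimal network.
We may also assume that $(w_j-w_j^\circ)/\sum_i\|w_i-w_i^\circ\|$ converges to $(\dot v_j,\dot a_j)$.
These limits are not all zero.
Choose $y\in\mbb R^{d_0}$ generic for the limits $a_j^\circ$, $a_i^\circ\pm a_j^\circ$ and $\dot a_j$.
Restrict $(f_\alpha-f_\beta)/\sum_i\|w_i-w_i^\circ\|$ to a line as above.
Along a further subsequence the first $d_0$ coordinates of $\xi$ converge.
The restrictions are bounded by $C(1+|z|)$ on $\mbb R$, and away from the poles of the terms they converge locally uniformly to
\[
\sum_j\big(\dot v_j\tanh\ell_{a_j^\circ}+v_j^\circ\,\ell_{\dot a_j}\sech^2\ell_{a_j^\circ}\big).
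\]
Among the indices with $(\dot v_j,\dot a_j)\ne0$, take one with the steepest $\ell_{a_j^\circ}$.
At its first pole, the sum has a double pole if $\dot a_j\ne0$ and a simple pole otherwise.
This contradicts Lemma \ref{lem:entire}.

(ii) Again take a counterexample for each $C_2=t$.
We have $L(\alpha)\le\Lambda:=MW+1$.
Order the nodes of $\alpha$ by decreasing norm and pad with zeros, so that $\|w_i\|\le\Lambda/i$.
Put $i_0=\lceil2\Lambda/\theta\rceil\ge M$.
After rotations and passage to a subsequence, the input weights of $\beta$ and of $w_1,\dots,w_{i_0}$ lie in a fixed $\mbb R^{d_0}$, and these nodes converge.
We may assume that $q$ and the index $l$ attaining $\ex(\alpha,\beta)$ are constant.
For the limiting nodes, let $A_j=\{i\le i_0:a_i=\pm a_j^\circ\}$, and flip signs so that $a_i=a_j^\circ$ on $A_j$.
We claim that
\begin{equation}
\sum_{i\in A_j}v_i=v_j^\circ\qquad\text{for every }j.
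\label{eq:merge}
\end{equation}

Fix $j$.
Choose $y\in\mbb R^{d_0}$ with $|u_j^\circ\cdot y|>\theta/2$, generic for the vectors $a_i\pm a_j^\circ$ ($i\le i_0$) and $a_i^\circ\pm a_j^\circ$ ($i\le q$).
Restrict $f_\alpha-f_\beta$ to a line as above.
By a diagonal argument, the output weight $v_i$ and the affine function $\ell_i$ of every node converge.
On a fixed disc, $\sum_i|\ell_i|$ is uniformly bounded.
For large $i$ we also have $|\mathrm{Im}\,\ell_i|\le\pi/4$ there, so that $|v_i\tanh\ell_i|\le2\Lambda|\ell_i|/i$.
The tails of the sums are therefore uniformly small, and we may pass to the limit term by term.
The restrictions are bounded by $2\Lambda$ on $\mbb R$, so the limit is entire by Lemma \ref{lem:entire}.

In the limit, merge the non-constant terms whose affine functions agree up to sign.
The slopes tend to zero as $i\to\infty$.
If any merged term were non-zero, there would be a steepest one, and its first pole would be a pole of the sum.
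So all merged terms vanish.
Since $\|u_i\|<\theta/2$ for $i>i_0$, the choice of $y$ shows that the terms merged with $w_j^\circ$ are exactly those in $A_j$.
This proves \eqref{eq:merge}.

The sets $A_j$ are thus non-empty and disjoint, and
\[
\sum_{i\in A_j}\|w_i\|\ge\big\|(v_j^\circ,|A_j|a_j^\circ)\big\|\ge\|w_j^\circ\|,
\]
with strict inequality if $|A_j|\ge2$.
Choose $q-l$ of these sets that avoid $\{1,\dots,l\}$.
Their nodes have total norm at least $S_l(\beta)$, whereas $\sum_{l<i\le i_0}\|w_i\|\le S_l(\beta)$.
So the chosen sets are singletons, and they contain every non-zero node with $l<i\le i_0$.
The other $l$ sets then lie in $\{1,\dots,l\}$ and are singletons too.
By \eqref{eq:merge}, each $w_j^\circ$ is a limit of nodes of $\alpha$, which contradicts the choice of the counterexamples.
\end{proof}

We now pass from a bounded number of nodes to a wide network.

\begin{Lemma}[Stability]
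\label{lem:stable}
There exists $C_3$ such that the following holds for $p=\lceil C_3\log N\rceil$ and large $N$.
Let $\beta$ be a $\theta$-minimal network with $m\le N$ nodes $w_j^\circ$, let $L(\alpha)\le N^2$, and put $\Delta=[f_\alpha-f_\beta]_p+N^{-2}$.
After relabeling and sign flips, we can match distinct nodes $w_j$ of $\alpha$ to the $w_j^\circ$, for $j$ in a set $G\subset\{1,\dots,m\}$, in the following way.
Write
\[
\delta_j=w_j-w_j^\circ\quad(j\in G),\qquad E=m-|G|+\sum_{w_i\text{ unmatched}}\|w_i\|.
\]
There is a number $D\ge\sum_{j\in G}\|\delta_j\|$ such that
\begin{enumerate}
\item[(i)] $\sum_{j\in G}\|\delta_j\|^2\lesssim\Delta^2$ and $D\lesssim\sqrt m\,\Delta$;
\item[(ii)] $S_l(\alpha)-S_l(\beta)+D\ge0$ for all $l$, and $E\lesssim L(\alpha)-L(\beta)+D$;
\item[(iii)] if $\alpha$ has at most $m+K_0$ non-zero nodes, where $K_0\ge0$, then $m-|G|\lesssim K_0+\Delta^2$;
\item[(iv)] if $\Delta\le N^{-\varepsilon}$ for a fixed $\varepsilon>0$, then $s_m(\alpha)\gtrsim1$.
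\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Clusters and constants.}
Consider the nodes of $\beta$ within angle $\theta/(4W)$ of a given line.
Their vectors $a$ lie within $\theta/4$ of a plane, and they project to $\theta/2$-separated points in a disc of radius $W$.
There are thus at most $M=\lfloor(1+4W/\theta)^2\rfloor$ of them.
Put $\psi=\theta/(16WM)$, link two nodes of $\beta$ if their angle is less than $4\psi$, and call the connected components \emph{clusters}.
A cluster has at most $M$ nodes, since a connected set of $M+1$ nodes would lie within angle $4\psi M$ of one of them.
For a cluster $I$, let $\beta_I$ consist of its nodes, and let $\alpha_I$ consist of the nodes of $\alpha$ at angle less than $2\psi$ from $\beta_I$.
The $\alpha_I$ are disjoint.

Take $C_1$ from Lemma \ref{lem:local}, put $\rho=\min\{1/C_1,\ e^{-C_1-1}/12,\ (\theta/4)\sin\psi\}$, and take the corresponding $C_2$.
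Define
\[
\Lambda=MW+1,\qquad r=e^{-C_2-1}/6,\qquad\omega=\psi/\lceil\Lambda/r\rceil .
\]
Choose $C_3\ge7$ so that $4N^4\cos^p\omega\le N^{-6}$, and put $s_*=e^{-\sqrt p}/12$.
Then $s_*\gtrsim1$, and $s_*\le\min\{\rho,1/C_2\}$ for large $N$.

Let $g=f_\alpha-f_\beta$.
Its output weights have total absolute value at most $2N^2$.
By Lemma \ref{lem:hermite}(i), the pairs of nodes at angle at least $\omega$ contribute at most $N^{-6}$ in total to each inner product below.

\emph{Three kinds of clusters.}
Call $I$ \emph{expensive} if $\ex(\alpha_I,\beta_I)\ge s_*$.
For every other cluster, we construct a partial sum $g_I$ of $g$, made of nodes within angle $\psi$ of $\beta_I$, such that
\begin{equation}
[g_I,g]_p\ge\tfrac12[g_I]_p^2-2N^{-6}.
\label{eq:witness}
\end{equation}

Since $L(\alpha_I)\le\Lambda$, fewer than $\Lambda/r$ nodes of $\alpha_I$ have $\|u\|>r$.
Hence there is an interval $(\psi',\psi'+\omega]\subset(0,\psi]$ that contains the angle from $\beta_I$ of no such node.
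Let $\alpha_I'$ consist of the nodes of $\alpha_I$ at angle at most $\psi'$ from $\beta_I$.
By Lemma \ref{lem:hermite}(ii), the nodes whose angle falls in the interval have total seminorm at most $\Lambda(6r)^{\sqrt p}\le\frac12e^{-C_2\sqrt p}$.
All remaining nodes of $g$ are at angle at least $\omega$ from $\alpha_I'$ and $\beta_I$.
If $[f_{\alpha_I'}-f_{\beta_I}]_p>e^{-C_2\sqrt p}$, we call $I$ \emph{missed}, and \eqref{eq:witness} holds with $g_I=f_{\alpha_I'}-f_{\beta_I}$.

Otherwise we call $I$ \emph{matched}.
As $\ex(\alpha_I',\beta_I)\le\ex(\alpha_I,\beta_I)<s_*$, Lemma \ref{lem:local}(ii) gives nodes $w_j$ with $D_I:=\sum_{j\in I}\|\delta_j\|\le\rho$.
Set $g_I=\sum_{j\in I}(\phi_{w_j}-\phi_{w_j^\circ})$.
By Lemma \ref{lem:local}(i),
\begin{equation}
D_I\le e^{C_1\sqrt p}[g_I]_p.
\label{eq:DI}
\end{equation}
Let $x_I$ be the total norm of the unmatched nodes of $\alpha_I$, and let $l$ attain $\ex(\alpha_I,\beta_I)$.
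The $l$ largest nodes of $\alpha_I$ are all matched, for otherwise
\[
S_l(\alpha_I)\ge S_{l-1}(\beta_I)-\rho\ge S_l(\beta_I)+\theta-\rho>S_l(\beta_I)+s_*.
\]
It follows that $S_l(\alpha_I)\ge S_l(\beta_I)-D_I+x_I$, so $x_I\le s_*+D_I$.
The unmatched nodes of $\alpha_I$ have total seminorm at most $x_I(6x_I)^{\sqrt p}$.
If $D_I\le s_*$, this is at most $e^{-p}$, and their contribution to $[g_I,g]_p$ is at most $2MWe^{-p}\le N^{-6}$ in absolute value.
If $D_I>s_*$, it is at most $2D_I(12\rho)^{\sqrt p}\le\frac12[g_I]_p$, by \eqref{eq:DI}.
The nodes outside $\alpha_I$ and $\beta_I$ are at angle at least $\psi$ from those of $g_I$.
So \eqref{eq:witness} holds in both cases.

\emph{Summing over clusters.}
Let $A^2=\sum_I[g_I]_p^2$, the sum being over the missed and matched clusters.
Nodes of different $g_I$ are at angle at least $2\psi$, so $[\sum_Ig_I]_p\le A+N^{-3}$.
Summing \eqref{eq:witness} gives $A^2/2\le(A+N^{-3})[g]_p+2N^{-5}$, whence $A\le C\Delta$.
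Therefore
\begin{equation}
\#\{\text{missed clusters}\}+\sum_{I\text{ matched}}D_I^2\lesssim\Delta^2.
\label{eq:bessel}
\end{equation}
Let $G$ be the union of the matched clusters.
Put $D_I=M(W+1)$ for missed clusters, $D_I=0$ for expensive ones, and $D=\sum_ID_I$.
Part (i) follows from \eqref{eq:bessel} and the Cauchy--Schwarz inequality.

Every cluster satisfies $S_l(\alpha_I)\ge S_l(\beta_I)-D_I$ for all $l$.
If $l_I$ of the $l$ largest nodes of $\alpha$ lie in $\alpha_I$, then
\[
S_l(\alpha)\ge\sum_IS_{l_I}(\alpha_I)\ge\sum_IS_{l_I}(\beta_I)-D\ge S_l(\beta)-D.
\]
A matched or missed cluster contributes at most $L(\alpha_I)-L(\beta_I)+D_I$ to $E$.
An expensive one contributes at most $(1+M(W+1)/s_*)(L(\alpha_I)-L(\beta_I))$.
A node of $\alpha$ outside all $\alpha_I$ contributes its norm to both $E$ and $L(\alpha)$.
This proves (ii).

For an expensive cluster, $\alpha_I$ has more nodes than $\beta_I$, and for a matched cluster it has at least as many.
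So there are at most $K_0+M\,\#\{\text{missed clusters}\}$ expensive clusters, and (iii) follows from \eqref{eq:bessel}.

For (iv), delete the nodes of $\alpha$ with norm less than $s_*$.
This changes $\Delta$ by at most $N^2e^{-p}\le N^{-5}$.
If fewer than $m$ nodes remained, then (iii), applied to the reduced network with $K_0=0$, would give $|G|=m$.
This is impossible, so $s_m(\alpha)\ge s_*$.
\end{proof}

\section{Asymptotic properties of Adaptive group Lasso}

From now on, Assumption \ref{as:main} is in force, $p$ is as in Lemma \ref{lem:stable}, and $\eta=N^{-1/2}$.
We identify a function with its values at the sample points, and write $\langle g,g'\rangle_n=\frac1n\sum_kg(X_k)g'(X_k)$, with norm $\|\cdot\|_n$.

\subsection{Properties of risks}

Let $\mc A$ be the set of mixtures, with respect to probability measures, of the functions
\[
\pm1,\qquad\tanh(a\cdot\tilde x),\qquad(y\cdot\tilde x)\sech^2(a\cdot\tilde x),\qquad\text{where }\|a\|\le W,\ \|y\|\le1.
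\]
Integration along a segment shows that $\phi_w-\phi_{w'}\in C\|w-w'\|\mc A$.

\begin{Lemma}
\label{lem:design}
With probability tending to one, the following hold.
\begin{enumerate}
\item[(i)] $\|y\cdot\tilde x\|_n\le C\|y\|$ for all $y$, and $\max_k\|\tilde X_k\|^2\le Cd\log n$.
\item[(ii)] For all nodes $w,w',w''$, with $\nabla$ denoting the gradient in the parameter,
\[
\|\phi_w-\phi_{w'}-\nabla\phi_{w''}\cdot(w-w')\|_n\le C\|w-w'\|\big(\|w-w'\|+\|w'-w''\|+\eta\big).
\]
\item[(iii)] For all $\Lambda\ge0$ and all $g\in\mbb R+\Lambda\mc A$, we have $[g]_p\le C\|g\|_n+C\eta\Lambda$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For a unit vector $y$ and a set $\mc I$ of $s$ indices, Chernoff's bound gives $\mbb P(\sum_{k\in\mc I}(y\cdot\tilde X_k)^2>x)\le2^se^{-x/C}$.
Take a union bound over the sets $\mc I$ and over a $1/4$-net of the sphere, which has at most $9^{d+1}$ points.
With probability tending to one,
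\begin{equation}
\sum_{k\in\mc I}(y\cdot\tilde X_k)^2\le Cs\log(en/s)\qquad\text{whenever }\|y\|=1,\ |\mc I|=s\ge d.
\label{eq:subsets}
\end{equation}
The cases $s=n$ and $s=d$ give (i).
Also, the $d$ largest values of $(y\cdot\tilde X_k)^2$ sum to at most $Cn\eta^2$, and the $s$-th largest is at most $C\log(en/s)$ for $s\ge d$.
In particular, the squares of all but the $d$ largest values sum to at most $Cn$.
Treating separately the $d$ largest values for $y$ and for $y'$, and using the Cauchy--Schwarz inequality on the rest, we obtain
\[
\big\|(y\cdot\tilde x)\min\{1,|y'\cdot\tilde x|\}\big\|_n\le C\|y\|(\|y'\|+\eta)\qquad\text{for all }y,y'.
\]
For $\bar w$ on the segment from $w'$ to $w$, the function $|(\nabla\phi_{\bar w}-\nabla\phi_{w''})\cdot(w-w')|$ is at most
\[
|v-v'|\,|(\bar a-a'')\cdot\tilde x|+|(a-a')\cdot\tilde x|\big(|\bar v-v''|+C\min\{1,|(\bar a-a'')\cdot\tilde x|\}\big).
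\]
Integrating along the segment gives (ii).

For (iii), we use Theorem 1 of \cite{srebro} with the squared loss.
It implies that, for a class of functions bounded by $b$ with worst-case Rademacher complexity $\mathfrak R_n$, with probability at least $1-1/n$ all members satisfy
\[
\mbb Eg(X)^2\le2\|g\|_n^2+C\big(\mathfrak R_n^2\log^3n+b^2\log n/n\big).
\]
In the definition of $\mc A$, clip the factor $y\cdot\tilde x$ at $\pm b$, where $b=C'\sqrt{\log n}$ and $C'$ is large.
By the sub-Gaussian bound and \eqref{eq:subsets}, this changes each member by at most $C\eta$, in both the population and the empirical norm.
The clipped linear functions and the functions $\tanh(a\cdot\tilde x)$ form VC-subgraph classes of index $O(d)$, and $\sech^2=1-\tanh^2$.
Under any probability measure, the clipped generators therefore have $L^2$ covering numbers at most $(C/x)^{Cd}$ at scale $bx$, for $0<x\le1$.
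Dudley's integral gives $\mathfrak R_n\le Cb\sqrt{d/n}$, and taking mixtures does not increase $\mathfrak R_n$.
Hence $[g]_p\le C\|g\|_n+C\eta$ on $\mc A$.
Finally, if $g-c\in\Lambda\mc A$, then $g\in(\Lambda+|c|)\mc A$ and $|c|\le\|g\|_n+C\Lambda$.
Part (iii) follows by homogeneity.
\end{proof}

Comparing an estimator with $\alpha^*$ costs about $m\eta^2$ in empirical risk, which is too much to detect one redundant node.
We compare it instead with a network whose $m$ nodes have already fitted the noise.
For $\delta=(\delta_1,\dots,\delta_m)$, put $J\delta=\sum_j\nabla\phi_{w_j^*}\cdot\delta_j$.
Let $P$ be the orthogonal projection of $\mbb R^n$ onto the complement of the space of all vectors $J\delta+c$, where $c$ is a constant.

\begin{Lemma}
\label{lem:onestep}
With probability tending to one, there is a $\theta$-minimal network $\beta$ with $m$ nodes such that
\[
\|\beta-\alpha^*\|\lesssim\eta\sqrt m,\qquad Y-f_\beta=P\epsilon-Q,\qquad\|Q\|_n^2\lesssim m^2\eta^4.
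\]
If $\alpha^*$ has random signs, the last bound improves to $\|Q\|_n^2\lesssim m\eta^4$.
\end{Lemma}

\begin{proof}
Condition on inputs for which Lemma \ref{lem:design} holds.
Let $\|\delta\|=1$, and apply Lemma \ref{lem:stable} to the network with nodes $w_j^*+\delta_j/N$, taking $\alpha^*$ as the reference.
Here $\Delta\le[J\delta]_p/N+CN^{-2}\le CN^{-1/2}$.
By parts (iii) and (i) of that lemma, all nodes are matched with errors $o(1)$.
Since the true nodes are separated, the matching is the identity.
Thus $1/N\lesssim[J\delta]_p/N+N^{-2}$, that is, $[J\delta]_p\gtrsim1$.
As $J\delta\in C\sqrt m\,\mc A$ and $\eta\sqrt m\le N^{(h-1)/2}$, Lemma \ref{lem:design} yields
\begin{equation}
\|\delta\|\lesssim\|J\delta+c\|_n,\qquad|c|\le\|J\delta+c\|_n+C\sqrt m\|\delta\|\lesssim\sqrt m\,\|J\delta+c\|_n
\label{eq:gram}
\end{equation}
for all $\delta$ and $c$.

Let $(\delta^\circ,c^\circ)$ be the least squares solution of $J\delta+c\approx\epsilon$, and put $\beta=\alpha^*+(\delta^\circ,c^\circ)$.
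This solution is a centered Gaussian vector.
By \eqref{eq:gram}, each unit linear functional of $\delta^\circ$ has variance $\lesssim1/n$, and $c^\circ$ has variance $\lesssim m/n$.
Hence $\mbb E\|\beta-\alpha^*\|^2\lesssim m\eta^2$.

We have $Y-f_\beta=P\epsilon-Q$ with $Q=\sum_jQ_j$, where $Q_j$ is the remainder in the first-order Taylor expansion of node $j$.
Fix a sample point, and write $\delta_j^\circ=(\dot v_j,\dot a_j)$ and $z_j=\dot a_j\cdot\tilde X_k$.
Both $\dot v_j$ and $z_j$ are Gaussian with variance $\lesssim\eta^2$, and $|Q_j|\le C(\dot v_j^2+z_j^2)$.
So $\mbb E\|Q\|_n^2\lesssim m^2\eta^4$.
More precisely,
\[
Q_j=\Big\{\dot v_jz_j\tanh'(a_j^*\cdot\tilde X_k)+\tfrac12v_j^*z_j^2\tanh''(a_j^*\cdot\tilde X_k)\Big\}+O(|\dot v_j|^3+|z_j|^3).
\]
Reversing the sign of $v_j^*$ reverses the columns of $J$ that belong to $a_j$.
For fixed inputs and noise, it therefore reverses $\dot a_j$ and leaves all other least squares coefficients unchanged.
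So the term in braces is the sign of $v_j^*$ times a quantity that does not depend on any sign.
With random signs these terms are orthogonal, and $\mbb E\|Q\|_n^2\lesssim m\eta^4+m^2\eta^6\lesssim m\eta^4$.

Markov's inequality, with a factor $e^{\sqrt{\log N}}$, gives the stated bounds.
In particular $\|\beta-\alpha^*\|\le\theta/2$ for large $N$, so $\beta$ is $\theta$-minimal and its nodes have norm at most $W$.
\end{proof}

\begin{Lemma}
\label{lem:noise}
With probability tending to one, $\|\epsilon\|_n\le C$ and every network with $L(\alpha)\le2N^2$ satisfies
\begin{align}
|\langle P\epsilon,f_\alpha\rangle_n|&\le C\eta\sqrt q\,\|Pf_\alpha\|_n+n^{-8}\sum_i|v_i|,\label{eq:noise1}\\
|\langle P\epsilon,f_\alpha\rangle_n|&\le C\eta\sqrt{K(\alpha)}\,\|Pf_\alpha\|_n+C\eta^2K(\alpha),\label{eq:noise2}
\end{align}
where $q$ is the number of nodes and $K(\alpha)=1+\sum_i\min\{1,\|w_i\|^2/\eta\}$.
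\end{Lemma}

\begin{proof}
The bound on $\|\epsilon\|_n$ is the law of large numbers.
Condition on the inputs and on $\alpha^*$.
Take an $n^{-10}$-net of the ball $\|a\|\le W$ with at most $e^{Cd\log n}$ points.
For $q$ points of the net, the vectors $P\tanh(a_i\cdot\tilde x)$ span a space of dimension at most $q$.
By the chi-square tail bound and a union bound over all $q$ and all tuples, the projection of $\epsilon$ on every such space has empirical norm at most $C\eta\sqrt q$.
Moving the $a_i$ to the net changes $f_\alpha$ by at most $Cn^{-10}\sum_i|v_i|$ in empirical norm.
Since the projections of $\epsilon$ also have norm at most $C$, this proves \eqref{eq:noise1}, with no restriction on the size of the $v_i$.

For \eqref{eq:noise2}, keep each non-zero node independently with probability $\pi_i=\min\{1,\|w_i\|^2/\eta\}$, and divide its output weight by $\pi_i$.
The resulting function $\tilde f$ has mean $f_\alpha$, and its expected number of nodes is at most $K(\alpha)$.
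Since $\|\phi_w\|_n\le C\|w\|^2$,
\[
\mbb E\|P\tilde f\|_n^2\le\|Pf_\alpha\|_n^2+C\sum_{0<\pi_i<1}\frac{\|w_i\|^4}{\pi_i}\le\|Pf_\alpha\|_n^2+C\eta^2K(\alpha).
\]
Apply \eqref{eq:noise1} to $\tilde f$, take expectations, and use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Model selection consistency of Adaptive group Lasso}

We work on the intersection of the events in Lemmas \ref{lem:design}--\ref{lem:noise}.
The arguments below are deterministic, so they apply to data-dependent weights.
Each step of the method minimizes $R_n(\alpha)+L_\mu(\alpha)$, where $L_\mu(\alpha)=\sum_i\mu_i\|w_i\|$, $\mu_i\in(0,\infty]$ and $\infty\cdot0=0$.
Label the weights so that $\mu_1\le\mu_2\le\cdots$.
Sorting the nodes of a minimizer $\hat\alpha$ by decreasing norm gives another minimizer.
We may therefore assume that its $i$-th node has norm $s_i=s_i(\hat\alpha)$.

\begin{Lemma}
\label{lem:gap}
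If $s_i>0$, then $s_i\ge C^{-1}\min\{1,\mu_i\}^{1/3}$.
\end{Lemma}

\begin{proof}
Let $w=(v,a)$ be the node, and assume that $\|w\|<W$.
We have $a\ne0$, since otherwise deleting the node would lower the objective.
Optimality in $v$ gives $2\langle Y-f_{\hat\alpha},\phi_w\rangle_n=\mu_iv^2/\|w\|$.
Deleting the node cannot lower the objective, so $\mu_iv^2/\|w\|+\|\phi_w\|_n^2\ge\mu_i\|w\|$.
Hence $\mu_i\|a\|^2/\|w\|\le\|\phi_w\|_n^2\le Cv^2\|a\|^2$, which gives $\mu_i\le C\|w\|^3$.
\end{proof}

The next theorem bounds the penalty paid by redundant nodes in a single step.

\begin{Theorem}
\label{thm:step}
Let $\lambda=N^{-\nu}$ for a constant $\nu$, and suppose that $\lambda\lesssim\mu_1\le\mu_m\lesssim\lambda$.
Assume one of the following:
\begin{enumerate}
\item[(a)] $\nu=1/2$ and $K_0=1$;
\item[(b)] $\nu=2/3$, $h<2/3$ and $K_0=1$;
\item[(c)] $1/2\le\nu<1$, the signs are random, and at most $m+K_0$ weights are finite, where $1\le K_0\le N^{1-\nu}$.
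\end{enumerate}
Then
\[
s_m\gtrsim1\qquad\text{and}\qquad\sum_{i>m}\mu_is_i\lesssim\lambda^2m+\eta^2K_0.
\]
If moreover $s_{m+1}=0$, then $\dist(\hat\alpha,\overline{\mc H}^*)\lesssim\eta\sqrt m+\lambda m$.
The term $\lambda m$ is needed only for the output bias.
\end{Theorem}

\begin{proof}
Comparison with $\alpha^*$ gives $\mu_1L(\hat\alpha)\le\|\epsilon\|_n^2+\mu_mmW$, so $L(\hat\alpha)\lesssim N$.
We can thus apply Lemma \ref{lem:stable} to $\hat\alpha$ and the network $\beta$ of Lemma \ref{lem:onestep}.
This defines $\Delta,G,\delta_j,D$ and $E$.
Put $g=f_{\hat\alpha}-f_\beta$.
By Lemma \ref{lem:design}(iii), $\Delta\le C\|g\|_n+C\eta(E+D+1)$.
The term $\eta D\lesssim\eta\sqrt m\,\Delta$ is absorbed, and we obtain
\begin{equation}
\Delta\lesssim\|g\|_n+\eta(E+1).
\label{eq:Delta}
\end{equation}

Place the nodes of $\beta$ in the first $m$ positions, by decreasing norm.
With $\mu_0=0$, summation by parts gives
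\[
L_\mu(\hat\alpha)-L_\mu(\beta)+\mu_mD=\sum_{l=0}^{m-1}(\mu_{l+1}-\mu_l)\big(S_l(\hat\alpha)-S_l(\beta)+D\big)+\sum_{i>m}(\mu_i-\mu_m)s_i.
\]
By Lemma \ref{lem:stable}(ii), all terms are non-negative, and the term $l=0$ is $\gtrsim\lambda E$.
Also $\sum_{i>m}s_i\le E$.
The optimality of $\hat\alpha$ gives $\|g\|_n^2+L_\mu(\hat\alpha)-L_\mu(\beta)\le2\langle P\epsilon-Q,g\rangle_n$.
Therefore
\[
V:=\|g\|_n^2+\lambda E+\sum_{i>m}\mu_is_i\lesssim\lambda\sqrt m\,\Delta+\|Q\|_n\|g\|_n+|\langle P\epsilon,g\rangle_n|.
\]
In all three cases $\|Q\|_n^2\lesssim\lambda^2m$, by Lemma \ref{lem:onestep}.
Insert \eqref{eq:Delta} and absorb the term $\eta\sqrt m\,\lambda E$.
By Young's inequality, a term $A\|g\|_n$ on the right can always be replaced by $A^2$.
This leaves
\begin{equation}
V\lesssim\lambda^2m+\eta^2+|\langle P\epsilon,g\rangle_n|.
\label{eq:basic}
\end{equation}

Write $g=g_G+f_{\alpha'}$, where $g_G=\sum_{j\in G}(\phi_{w_j}-\phi_{w_j^\circ})$.
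The network $\alpha'$ consists of the unmatched nodes of $\hat\alpha$ and those of $\beta$, the latter with their output weights negated.
Put $K=K(\alpha')$.
Since $\min\{1,x^2/\eta\}\le x/\sqrt\eta$, we have
\begin{equation}
K\le1+\eta^{-1/2}E.
\label{eq:K}
\end{equation}
Applying \eqref{eq:noise2} to all of $g$, and using $\lambda\le\eta$, we get the crude bound
\begin{equation}
V\lesssim\eta^2(m+K).
\label{eq:crude}
\end{equation}

When $\Delta\lesssim1$, we can do better.
The projection $P$ annihilates $\nabla\phi_{w_j^*}\cdot\delta_j$.
By Lemmas \ref{lem:design}(ii), \ref{lem:stable}(i) and \ref{lem:onestep},
\[
\sum_{j\in G}\|P(\phi_{w_j}-\phi_{w_j^\circ})\|_n\le C\sum_{j\in G}\|\delta_j\|\big(\|\delta_j\|+\|w_j^\circ-w_j^*\|+\eta\big)\lesssim\Delta^2+\eta\sqrt m\,\Delta\lesssim\Delta.
\]
In particular $\|Pf_{\alpha'}\|_n\lesssim\|g\|_n+\Delta$.
Apply \eqref{eq:noise1} to each matched pair and \eqref{eq:noise2} to $\alpha'$.
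This gives $|\langle P\epsilon,g\rangle_n|\lesssim\eta\sqrt K(\|g\|_n+\Delta)+\eta^2K$.
By \eqref{eq:Delta} and \eqref{eq:basic},
\begin{equation}
V\lesssim\lambda^2m+\eta^2K+\eta^2\sqrt K\,E\qquad\text{if }\Delta\lesssim1.
\label{eq:fine}
\end{equation}

We now show that $V\lesssim\lambda^2m+\eta^2K_0$ in each case.
In cases (a) and (b), \eqref{eq:K} gives $\eta^2K\le\eta^2+N^{-3/4}E$, and the last term is absorbed by $\lambda E$.
So \eqref{eq:crude} gives $V\lesssim\eta^2m$, which settles (a).
In case (b), it follows that $E\lesssim N^{1/3}$, $K\lesssim N^{7/12}$ and $\Delta\lesssim1$.
Then $\eta^2\sqrt K\lesssim N^{-17/24}=N^{-1/24}\lambda$.
The last term of \eqref{eq:fine} is absorbed as well, which settles (b).

In case (c), $\alpha'$ has at most $K_0+2(m-|G|)$ non-zero nodes.
By \eqref{eq:crude}, both $\|g\|_n^2$ and $\eta^2E$ are then $\lesssim\eta^2(m+K_0)$, which is at most a negative power of $N$.
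Lemma \ref{lem:stable}(iii) and \eqref{eq:Delta} give
\[
K+E\lesssim K_0+m-|G|\lesssim K_0+\Delta^2\lesssim K_0+(\eta^2E)E.
\]
The last term is absorbed, so $K+E\lesssim K_0\le\sqrt N$ and $\Delta\lesssim1$.
Since $\eta^2\sqrt{K_0}\le N^{-(1-\nu)/2}\lambda$, the last term of \eqref{eq:fine} is absorbed again.
This settles (c).

In every case we now have $E\lesssim\lambda m+1$, and hence $\Delta\lesssim\eta\sqrt{m+K_0}$.
This is at most a negative power of $N$, so $s_m\gtrsim1$ by Lemma \ref{lem:stable}(iv).

Finally, suppose that $s_{m+1}=0$.
Lemma \ref{lem:stable}(iii) shows that all nodes are matched, so $E=0$ and $K=1$.
By \eqref{eq:fine} and \eqref{eq:Delta}, $\Delta\lesssim\lambda\sqrt m+\eta$.
The nodes of $\hat\alpha$ and $\beta$ differ by $\lesssim\Delta\lesssim\eta\sqrt m$, and their output biases differ by at most $\|g\|_n+CD\lesssim\lambda m+\eta\sqrt m$.
Lemma \ref{lem:onestep} completes the proof.
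\end{proof}

Write $s_i^t=s_i(\hat\alpha^t)$.
The sorted weights in step $t\ge1$ are $\mu_i=\lambda_t/(s_i^{t-1})^\gamma$.
Since $s_1^{t-1}\le W$, the conclusion $s_m^{t-1}\gtrsim1$ of one step gives the hypothesis $\lambda_t\lesssim\mu_1\le\mu_m\lesssim\lambda_t$ of the next.
We first treat a single reweighting step, with no assumption on the signs.

\begin{Theorem}
\label{thm:two}
Let $\gamma>0$, and let Assumption \ref{as:main} hold with $h<(8\gamma+4)/(12\gamma+9)$.
With $\lambda_0=\lambda_1=N^{-2/3}$, the Adaptive group Lasso estimator $\hat\alpha^1$ is model selection consistent.
With probability tending to one, the Euclidean error of its hidden nodes is $\lesssim\sqrt{H^*/N}$.
\end{Theorem}

\begin{proof}
The threshold lies between $4/9$ and $2/3$, so we may assume that $1/3\le h<2/3$.
Theorem \ref{thm:step}(b) applies to both steps and gives $\mu_{m+1}s_{m+1}\lesssim N^{h-4/3}$.
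In step $0$, this means that $s_{m+1}^0\lesssim N^{h-2/3}$.
Hence $\mu_{m+1}\gtrsim N^{\gamma(2/3-h)-2/3}$ in step $1$.
If $s_{m+1}^1>0$, then Lemma \ref{lem:gap} gives
\[
\min\{1,N^{\gamma(2/3-h)-2/3}\}^{4/3}\lesssim N^{h-4/3}.
\]
This fails for large $N$, because the condition on $h$ is equivalent to $\gamma(2/3-h)-2/3>3h/4-1$.
So $\hat\alpha^1$ has exactly $m$ non-zero nodes.
The error bounds of Theorem \ref{thm:step} apply, and $\lambda_1m\le N^{h-2/3}$.
Thus $\dist(\hat\alpha^1,\overline{\mc H}^*)\to0$, and minimality follows from Lemma \ref{lem:sussmann}.
\end{proof}

With further steps, the redundant nodes can be removed in stages while the regularizing parameter decreases.
This gives our main result.

\begin{Theorem}
\label{thm:multi}
Let $\gamma\ge1$, let Assumption \ref{as:main} hold with any $h<1$, and let $\alpha^*$ have random signs.
Choose an even integer $B\ge5/(1-h)$, and put
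\[
T=B(B/2-2),\qquad\lambda_0=N^{-1/2},\qquad\lambda_t=N^{-1/2-\lfloor(t-1)/B\rfloor/B}\quad(1\le t\le T).
\]
Then $\hat\alpha^T$ is model selection consistent.
With probability tending to one, the Euclidean error of its hidden nodes is $\lesssim\sqrt{H^*/N}$.
\end{Theorem}

\begin{proof}
We have $B\ge6$, and we may assume that $h=1-5/B$.
Theorem \ref{thm:step}(a) gives $s_m^0\gtrsim1$.
Divide the remaining steps into blocks $j=0,\dots,B/2-3$ of length $B$.
In block $j$, the regularizing parameter is $\lambda=N^{-\nu_j}$, where $\nu_j=1/2+j/B\le1-3/B$.
We prove by induction that, at the end of block $j$,
\begin{equation}
s_m\gtrsim1\qquad\text{and}\qquad\#\{i>m:s_i>0\}\lesssim N^{1-\nu_j-4/B}.
\label{eq:induction}
\end{equation}

In block $0$ we use case (a) of Theorem \ref{thm:step}.
In block $j\ge1$ we use case (c), with $K_0=N^{1-\nu_j-2/B}=N^{1-\nu_{j-1}-3/B}$.
This is allowed throughout the block, by the induction hypothesis and because a zero node stays zero.
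In either case $\eta^2K_0/\lambda\le N^{-2/B}$.
Since $\gamma\ge1$, we have $\mu_i\ge\lambda W^{1-\gamma}/s_i^{t-1}$.
Hence every step $t$ of block $j$ satisfies $s_m^t\gtrsim1$ and
\[
\sum_{i>m}\frac{s_i^t}{s_i^{t-1}}\lesssim\lambda m+\frac{\eta^2K_0}{\lambda}\le N^{1-\nu_j-5/B}+N^{-2/B}\le2N^{1-\nu_j-5/B}.
\]
So the number of indices $i>m$ whose ratio exceeds $N^{-1/B}$ in some step of the block is $\lesssim N^{1-\nu_j-4/B}$.
Every other index $i>m$ has $s_i\le W/N$ after the $B$ steps.
All weights are at least $W^{-\gamma}/N$, so Lemma \ref{lem:gap} shows that a non-zero node has norm at least $C^{-1}N^{-1/3}$.
These other nodes are therefore zero, which proves \eqref{eq:induction}.

In the last block, the count in \eqref{eq:induction} is $\lesssim N^{-1/B}$, so it is zero for large $N$.
Thus $\hat\alpha^T$ has exactly $m$ non-zero nodes.
Since $\lambda_Tm\le N^{-2/B}$, Theorem \ref{thm:step} and Lemma \ref{lem:sussmann} give the remaining claims.
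\end{proof}

The last theorem shows that the range $h<1$ cannot be extended to any $h>1$.
Its proof is a standard application of Fano's inequality.

\begin{Theorem}
\label{thm:lower}
Let $\alpha^*$ satisfy Assumption \ref{as:main}(i).
There is a finite family of networks, with the same output weights as $\alpha^*$ and satisfying Assumption \ref{as:main}(i) with $\theta/2$ in place of $\theta$, that has the following property.
If the true network is drawn uniformly from the family, and $\overline{\mc H}^*$ refers to the drawn network, then every estimator satisfies
\[
\mbb P\big(\dist(\hat\alpha,\overline{\mc H}^*)<\theta/8\big)\le\frac{\frac n2\log\big(1+(WH^*/\sigma)^2\big)+\log2}{dH^*\log2}.
\]
\end{Theorem}

\begin{proof}
Perturb the input weights of $\alpha^*$ by the points of a maximal $\theta/4$-separated subset of the ball of radius $\theta/2$ in $\mbb R^{dm}$.
A volume comparison shows that there are at least $2^{dm}$ such points.
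The nodes of $\alpha^*$ are $2\theta$-separated from each other, from their negatives and from zero.
So the sets $\overline{\mc H}^*$ of different members remain $\theta/4$-separated, and an estimator with error less than $\theta/8$ identifies the member.
After subtracting the common output bias, all regression functions are bounded by $Wm$.
The mutual information between the member and the data is therefore at most the Gaussian channel capacity $\frac n2\log(1+W^2m^2/\sigma^2)$.
Fano's inequality gives the result.
\end{proof}

The bound holds for each pattern of signs, so it also holds for random signs.

\section{Illustration}

We give two examples of the scope of the theorems.

\paragraph{A fixed network.}
Every fixed minimal network with $H^*\geq1$ and non-degenerate Gaussian inputs satisfies Assumption \ref{as:main}, for suitable constants and every $h>0$.
Theorem \ref{thm:two} gives model selection consistency for every $\gamma>0$, however fast the starting width grows.
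The parameter error is at most $n^{-1/2+o(1)}$.
In comparison, the error bound of \cite{ho2021} is never smaller than order $n^{-1/4}$, because its {\L}ojasiewicz exponent is at least two.

\paragraph{A network wider than its input.}
Let $X\sim\mc N(0,I_d)$ and $H^*=d^\kappa$ for a fixed positive integer $\kappa$.
Draw the input weights independently and uniformly from the unit sphere, take any biases in $[-1,1]$, and let the output weights be independent fair signs.
Since $\mbb P(|u_i\cdot u_j|>1/2)\le2e^{-d/8}$, the network is $1$-minimal with probability tending to one as $d\to\infty$.
Fix $\varepsilon>0$.
By Theorem \ref{thm:multi}, $d^{\kappa+1+\varepsilon}$ observations suffice to recover the exact width and to estimate all parameters consistently.
By Theorem \ref{thm:lower}, no method can do so uniformly near this network with $d^{\kappa+1-\varepsilon}$ observations.

\section{Discussion and Conclusion}

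We have extended the model selection consistency of Adaptive group Lasso to networks of growing width and dimension, with an arbitrary starting width.
For typical signs, a bounded number of reweighting steps brings the sample size within logarithmic factors and a factor $(H^*)^\varepsilon$ of the lower bound.

Some questions remain open.
Random signs enter only through the bound on $Q$ in Lemma \ref{lem:onestep}.
We do not know whether the exponent $3/2$ can be lowered for worst-case signs, or whether one reweighting step can reach the exponent $1$.
The lower bound uses the parameter convergence that is part of model selection consistency, and estimating the width alone might be easier.
Our stability argument needs a Gaussian component in the inputs, so it does not cover inputs with bounded support.
Finally, as in \cite{ho2021}, the results concern global minimizers, and we make no claim about the cost of computing them.

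\begin{thebibliography}{99}

\bibitem{akiyama} S. Akiyama and T. Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. \emph{ICML}, 2021.

\bibitem{buhlmann} P. B\"uhlmann and L. Meier. Discussion: One-step sparse estimates in nonconcave penalized likelihood models. \emph{Annals of Statistics} 36, 2008.

\bibitem{candes} E. Cand\`es, M. Wakin and S. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. \emph{Journal of Fourier Analysis and Applications} 14, 2008.

\bibitem{delgrande} L. Del Grande, C. Brune and M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.

\bibitem{fefferman} C. Fefferman. Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana} 10, 1994.

\bibitem{fornasier} M. Fornasier, T. Klock, M. Mondelli and M. Rauchensteiner. Finite sample identification of wide shallow neural networks with biases. arXiv:2211.04589, 2022.

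\bibitem{ho2021} L. S. T. Ho and V. Dinh. Searching for minimal optimal neural networks. arXiv:2109.13061, 2021.

\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{rynkiewicz} J. Rynkiewicz. Consistent estimation of the architecture of multilayer perceptrons. \emph{ESANN}, 2006. arXiv:0802.3327.

\bibitem{srebro} N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010. Full version: Optimistic rates for learning with a smooth loss, arXiv:1009.3896.

\bibitem{sussmann} H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5, 1992.

\bibitem{tan} Z. Tan, L. Liu and H. Lin. Minimal sufficient representations for self-interpretable deep neural networks. arXiv:2603.24041, 2026.

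\bibitem{wang} H. Wang and C. Leng. A note on adaptive group lasso. \emph{Computational Statistics \& Data Analysis} 52, 2008.

\bibitem{zhong} K. Zhong, Z. Song, P. Jain, P. L. Bartlett and I. S. Dhillon. Recovery guarantees for one-hidden-layer neural networks. \emph{ICML}, 2017.

\bibitem{zhou2024} M. Zhou and R. Ge. How does gradient descent learn features: A local analysis for regularized two-layer neural networks. arXiv:2406.01766, 2024.

\bibitem{zhou2021} M. Zhou, R. Ge and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. \emph{COLT}, 2021.

\bibitem{zou} H. Zou. The adaptive lasso and its oracle properties. \emph{Journal of the American Statistical Association} 101, 2006.

\end{thebibliography}

\end{document}
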